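\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ds}[1]{\mathrm{D}_s^{#1}}
\newcommand{\Dh}[1]{\mathrm{D}_{\mathrm{H}}^{#1}}
\newcommand{\Is}[1]{\mathrm{I}^{#1}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Ext}{\mathrm{Ext}}

\begin{document}
\title{A short proof of one-shot message compression\\ with side information}
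\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-shot message compression over finite alphabets, with one sender, one receiver holding side information, and shared randomness. The message is independent of the side information given the sender's input. Anshu, Jain and Warsi gave a near optimal characterization of the communication needed for this task, and we give an elementary proof of it. In our protocol each party takes the first shared random point that falls in a set of its own, and the error analysis is one ratio of two lengths. This replaces the convex-split lemma, position-based decoding and the Braverman--Rao hashing analysis, and it needs no form of the Poisson matching lemma. We also show that one printed form of the converse of Anshu, Jain and Warsi is false, and we prove two correct forms of it.
\end{abstract}

\section{Introduction}\label{sec:intro}

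The compression of a source for a receiver who holds correlated data goes back to Slepian and Wolf~\cite{SW} and to Wyner and Ziv~\cite{WZ}. Communication complexity leads to a variant in which the object to be compressed is a random message that the sender generates from her input. This variant was studied for independent inputs in~\cite{JRS,HJMR} and for correlated inputs by Braverman and Rao~\cite{BR}, with applications to direct sum questions.

Anshu, Jain and Warsi~\cite{AJW} characterized the worst case communication cost of this task, up to a change in the error and additive terms that depend on that change. Their result is stated in Theorems 1--3 of~\cite{AJW} and assembled in Theorem 10 there. It rests on two protocols. The first is that of~\cite{BR}, whose analysis controls how long the sender searches, how many candidates the receiver keeps, and whether their hash values collide. The second combines the convex-split lemma with position-based decoding.

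The shortest route to these achievability bounds that we know in the literature is the Poisson matching lemma of Li and Anantharam~\cite{LA}, used as in their proof of the Wyner--Ziv theorem. Over finite alphabets it can be phrased with independent exponential random variables (see the appendix of~\cite{Wat}). Each party rescales these variables and selects a minimizer, and one computes the probability that the two minimizers coincide. Related matching lemmas are known for importance sampling~\cite{PKL} and for ensemble rejection sampling~\cite{PK}.

In this work we show that plain rejection sampling is enough, and that its analysis needs no rescaled variables, no integration and no list of error events. The proof has two ingredients.

\begin{itemize}
\item \textit{Labelled darts:} The parties share random points, called darts, each with a label in $\{1,\dots,L\}$. Alice has a set $A$ of length $1$ and Bob has a set $B$. Alice sends the label of the first dart in $A$, and Bob takes the first dart in $B$ with that label. For each fixed label, they choose the same dart with that label with probability at least $|A\cap B|/(L+|B|)$. These $L$ events are disjoint, so their probabilities add.

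\item \textit{Weights:} Bob's set is the region under an arbitrary nonnegative function, which need not be normalized. The two achievability theorems of~\cite{AJW} are two choices of this function. Conversely, every protocol supplies such a function, and the converse bounds are read off from it.
\end{itemize}

The components have known sources. Darts, and an enlarged region for Bob, are from~\cite{BR}. Looking at the first point in a union of two sets is the correlated sampling argument of Broder~\cite{Bro}, Kleinberg and Tardos~\cite{KT} and Holenstein~\cite{Hol}. Making the transmitted label a coordinate of the shared sample is from~\cite{LA}, and is also done in~\cite{PK}. Quantities like our deficit (Definition~\ref{def:weight}) appear in channel simulation without side information~\cite{CRBT,OCCB}. The comparison with a uniform message in Lemma~\ref{lem:conv} is from~\cite{AJW}, and so is the extension in Theorem~\ref{thm:extconv}, apart from its rounding. Our contribution is the observation that the union argument, applied one label at a time, is the whole error analysis, together with the short derivation of the remaining statements from weights.

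\subsection*{Our results}

We keep the name of the task and the numbering of Theorems 1--3 from~\cite{AJW}. The divergences $\Ds{\eps}$ and $\Dh{\eps}$ are defined in Section~\ref{sec:prelim}.

\medskip
\noindent{\bf Task 1: Message compression with side information at the receiver.}
The random variables $X,Y,M$ take values in finite sets $\cX,\cY,\cM$ and form a Markov chain $M-X-Y$. Alice is given $X$, Bob is given $Y$, and they share randomness independent of $(X,Y)$. Alice sends $R$ bits, where $R\ge0$ is an integer, and Bob outputs $\hat M$. The \emph{error} of the protocol is $\frac12\|p_{XYM}-p_{XY\hat M}\|$.
\medskip

Write $p(m|x):=p_{M|X=x}(m)$. For a conditional distribution $q(m|y)$, put
\[
\Is{\eps}(q):=\Ds{\eps}\bigl(p_{XMY}\,\|\,p_Y(p_{X|Y}\times q)\bigr)
=\min\bigl\{a:\ \Pr\{p(M|X)>2^a q(M|Y)\}\le\eps\bigr\}.
\]

\begin{theorem}[Achievability and converse for Task 1]\label{thm:spec}
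Let $\eps,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $R\ge \Is{\eps}(q)+\log\frac1\delta$ for some $q$ (for instance $q=p_{M|Y}$), then there is a protocol with $R$ bits and error at most $\eps+\delta$.
\item[(b)] If $\eps+\delta<1$, then every protocol with $R$ bits and error at most $\eps$ satisfies
\[
R\ge\inf_q \Is{\eps/(1-\delta)}(q)-\log\frac1\delta
\qquad\text{and}\qquad
R\ge \Is{\eps+\delta}(p_{M|Y})-\log\frac1\delta .
\]
\end{enumerate}
\end{theorem}

An \emph{extension} of $M$ is a random variable $E$ on a finite set $\cE$ such that $Y-X-(M,E)$.

\begin{theorem}[Achievability for Task 1 with an extension]\label{thm:extach}
Let $\eps,\delta\in(0,1)$ and $\eta\in[0,1)$. Suppose that for some extension $E$ and some distribution $p_T$ on $\cM\times\cE$,
\[
R\ge \Ds{\eta}(p_{XME}\|p_X\times p_T)-\Dh{\eps}(p_{YME}\|p_Y\times p_T)+\log\frac1\delta .
\]
Then there is a protocol with $R$ bits and error at most $\eps+\eta+\delta$.
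\end{theorem}

\begin{theorem}[Converse for Task 1 with an extension]\label{thm:extconv}
Let $\eps,\delta\in(0,1)$. There is an extension $E$ such that every protocol with $R$ bits and error at most $\eps$ satisfies
\[
R\ge \Ds{0}(p_{XME}\|p_X\times p_U)-\Dh{\eps}(p_{YME}\|p_Y\times p_U)-\log\frac1\delta ,
\]
where $U$ is uniform on $\cM\times\cE$.
\end{theorem}

These statements compare with earlier ones as follows.

\begin{itemize}
\item Theorem~\ref{thm:spec}(a) implies the achievability bounds in Theorems 1 and 9 of~\cite{AJW}, which have overhead $2\log\frac1\delta$ and error $\eps+3\delta$. Theorem~\ref{thm:extach} with $\eta=\delta$ implies their Theorem 2, which has overhead $3\log\frac3\delta$ and error $\eps+4\delta$. Theorem~\ref{thm:extconv} implies their Theorem 3, which subtracts the larger quantity $\Dh{\eps/(1-\delta)}$.

\item The converse in Theorem 1 of~\cite{AJW} is printed as
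\begin{equation}\label{eq:printed}
R\ge \Is{\eps/(1-\delta)}(p_{M|Y})-\log\tfrac1\delta .
\end{equation}
We do not prove this inequality, because it is false. So is item 6 of their Theorem 10, from which it is deduced. Section~\ref{sec:opt} gives a one-bit counterexample. The first bound in Theorem~\ref{thm:spec}(b) is exactly what items 1 and 2 of their Theorem 10 assert. The second keeps the reference distribution $p_{M|Y}$ and changes the smoothing parameter.

\item The asymptotic conclusion of~\cite{AJW} is unaffected. For $n$ i.i.d.\ copies and any fixed error in $(0,1)$, Theorem~\ref{thm:spec} and the weak law of large numbers show that the optimal rate is $\mathrm{I}(X:M\,|\,Y)$.

\item The improved constants in the achievability bounds can also be obtained from~\cite{LA}, whose lemma covers general alphabets as well. The gain here is in the proof. We do not treat the multi-party tasks of~\cite{AJW,AY}.
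\end{itemize}

\subsection*{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:proofs} proves the three theorems. Section~\ref{sec:opt} derives the comparisons in Theorem 10 of~\cite{AJW}, corrected where necessary, and gives the counterexamples.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, $[L]:=\{1,\dots,L\}$, $a_+:=\max\{a,0\}$, and $\|\cdot\|$ is the $\ell_1$ norm. Inputs of probability zero are ignored.

\begin{definition}
For distributions $P,Q$ on a finite set and $\eps\in[0,1)$, define
\begin{itemize}
\item the information spectrum divergence $\Ds{\eps}(P\|Q):=\min\{a:\Pr_{z\leftarrow P}\{P(z)>2^aQ(z)\}\le\eps\}$, with $\min\emptyset=\infty$;
\item the max divergence $\mathrm{D}_\infty(P\|Q):=\Ds{0}(P\|Q)$;
\item the hypothesis testing divergence $\Dh{\eps}(P\|Q):=\max\{-\log Q(\cA):P(\cA)\ge1-\eps\}$.
\end{itemize}
\end{definition}

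The definition of $\Ds{\eps}$ in~\cite{AJW} has ``$<\eps$'', but their proofs use ``$\le\eps$'', as is needed for $\Ds{0}$ to make sense. We follow the proofs.

\begin{definition}\label{def:weight}
A \emph{weight} is a function $w:\cY\times\cM\to[0,\infty)$. Its \emph{mass} and \emph{deficit} are
\[
\mass(w):=\E\sum_m w(Y,m),\qquad \df(w):=\E\sum_m\bigl(p(m|X)-w(Y,m)\bigr)_+ .
\]
\end{definition}

Since $M-X-Y$, the distribution of $M$ given $(X,Y)=(x,y)$ is $p(\cdot|x)$. Therefore
\begin{equation}\label{eq:tail}
\df(w)\le\Pr\{p(M|X)>w(Y,M)\}.
\end{equation}
For the same reason, if $\hat p(\cdot|x,y)$ is the distribution of Bob's output on inputs $(x,y)$, then
\begin{equation}\label{eq:err}
\text{error}=\E\sum_m\bigl(p(m|X)-\hat p(m|X,Y)\bigr)_+ .
\end{equation}

The analysis of the protocol uses only the following fact.

\begin{fact}\label{fact:first}
Draw i.i.d.\ points from a distribution $\mu$, and let $D\subseteq C$ be events with $\mu(C)>0$. The first point that falls in $C$ lies in $D$ with probability $\mu(D)/\mu(C)$.
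\end{fact}
\begin{proof}
The probability is $\sum_{i\ge0}(1-\mu(C))^i\mu(D)$.
\end{proof}

\section{Proofs of our results}\label{sec:proofs}

We first turn a weight into a protocol, and then a protocol into a weight.

\begin{lemma}\label{lem:ach}
For every weight $w$ and every integer $L\ge1$, there is a protocol with $L$ possible messages and error at most $\df(w)+\mass(w)/L$.
\end{lemma}

\begin{proof}
Inside $\cM\times(0,1]$, let
\[
A_x:=\{(m,u):u\le p(m|x)\},\qquad B_y:=\{(m,u):u\le w(y,m)\}.
\]
These are unions of intervals. The total length of $A_x$ is $1$, and that of $B_y$ is at most $b_y:=\sum_m w(y,m)$.

\medskip
\noindent{\bf Shared randomness:} A sequence of independent darts $(m,u,h)$, uniform on $\cM\times(0,1]\times[L]$. We call $m$ the symbol of the dart and $h$ its label.

\medskip
\noindent{\bf Alice's operations:} She sends the label $h$ of the first dart in $A_x\times[L]$.

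\medskip
\noindent{\bf Bob's operations:} On receiving $h$, he outputs the symbol of the first dart in $B_y\times\{h\}$. If $B_y$ is empty, he outputs a fixed symbol.

\medskip
\noindent{\bf Error analysis:} Fix $x,y,m$ and any label $h$. The set
\[
C:=(A_x\times[L])\cup(B_y\times\{h\})
\]
has length at most $L+b_y$. Suppose that the first dart in $C$ is $(m,u,h)$ with $u\le\min\{p(m|x),w(y,m)\}$. This dart lies in both parts of $C$, so it is the first dart in each of them. Hence Alice sends $h$ and Bob outputs $m$. By Fact~\ref{fact:first},
\[
\Pr\{\text{Alice sends $h$ and Bob outputs $m$}\}\ \ge\ \frac{\min\{p(m|x),w(y,m)\}}{L+b_y}.
\]
Sum over the $L$ labels and use $\frac{L}{L+b_y}\ge1-\frac{b_y}{L}$. This gives
\[
\bigl(p(m|x)-\hat p(m|x,y)\bigr)_+\ \le\ \bigl(p(m|x)-w(y,m)\bigr)_+ +\frac{b_y}{L}\,p(m|x).
\]
Now sum over $m$, average over $(x,y)$ and apply Equation~\eqref{eq:err}.
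\end{proof}

The darts only serve to select one of finitely many pairs of maps $\cX\to[L]$ and $\cY\times[L]\to\cM$. The parties may share this pair instead, so the shared randomness can be taken to have finite range.

\begin{lemma}\label{lem:conv}
Consider a protocol with error at most $\eps$, shared randomness $S$ and message $V\in\cV$. Let $U$ be uniform on $\cV$, and let $r\ge\mathrm{D}_\infty(p_{XSV}\|p_X\times p_S\times p_U)$; any $r\ge\log|\cV|$ qualifies. Then there is a conditional distribution $q(m|y)$ such that the weight $2^rq$, which has mass $2^r$, has deficit at most $\eps$.
\end{lemma}

\begin{proof}
The condition on $r$ says that, given $(X,S)$, Alice sends each message with probability at most $2^r/|\cV|$. Let $q(\cdot|y)$ be the distribution of Bob's output on input $y$ when her message is replaced by an independent uniform one. Then $\hat p(m|x,y)\le2^rq(m|y)$, and Equation~\eqref{eq:err} gives $\df(2^rq)\le\eps$.
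\end{proof}

\begin{proofof}{Theorem~\ref{thm:spec}}
{\bf Achievability:} Let $c:=\Is{\eps}(q)$ and $w:=2^cq$. Then $\mass(w)=2^c$, and $\df(w)\le\eps$ by Equation~\eqref{eq:tail}. Apply Lemma~\ref{lem:ach} with $L=2^R\ge2^c/\delta$.

\medskip
\noindent{\bf Converse:} Let $r$ and $q$ be as in Lemma~\ref{lem:conv}. If $p(m|x)>2^rq(m|y)/\delta$, then $p(m|x)-2^rq(m|y)\ge(1-\delta)p(m|x)$. Hence
\[
(1-\delta)\Pr\{p(M|X)>2^rq(M|Y)/\delta\}\le\df(2^rq)\le\eps,
\]
so that
\begin{equation}\label{eq:conv1}
\Is{\eps/(1-\delta)}(q)\le r+\log\tfrac1\delta .
\end{equation}
Taking $r=R$ gives the first bound. By Lemma~\ref{lem:conv}, the second bound follows once we show that
\begin{equation}\label{eq:conv2}
\Is{\eps+\delta}(p_{M|Y})\le\log\mass(w)+\log\tfrac1\delta\qquad\text{whenever }\df(w)\le\eps .
\end{equation}
Let $t:=\mass(w)/\delta$, which is positive because $\eps<1$, and let $G:=\{(x,y,m):p(m|x)>t\,p_{M|Y=y}(m)\}$. Given $Y=y$, the mean of $p(m|X)$ is $p_{M|Y=y}(m)$. Markov's inequality thus gives $\Pr\{(X,y,m)\in G\mid Y=y\}\le1/t$ for all $y,m$. Using $p\le(p-w)_++w$,
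\[
\Pr\{(X,Y,M)\in G\}\le\df(w)+\E\sum_m w(Y,m)\,\mathbf 1_G(X,Y,m)\le\eps+\frac{\mass(w)}{t}=\eps+\delta .
\]
This is Equation~\eqref{eq:conv2}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:extach}}
Let $\alpha:=\Ds{\eta}(p_{XME}\|p_X\times p_T)$ and $\beta:=\Dh{\eps}(p_{YME}\|p_Y\times p_T)$, and let $\cA$ be a set attaining $\beta$. Regard $(M,E)$ as the message to be compressed, and take
\begin{equation}\label{eq:testweight}
w(y,m,e):=2^\alpha\,p_T(m,e)\,\mathbf 1_{\cA}(y,m,e).
\end{equation}
Its mass is $2^{\alpha-\beta}$. If $p(M,E|X)>w(Y,M,E)$, then either $p(M,E|X)>2^\alpha p_T(M,E)$ or $(Y,M,E)\notin\cA$. So $\df(w)\le\eta+\eps$ by Equation~\eqref{eq:tail}. Apply Lemma~\ref{lem:ach} with $L=2^R\ge 2^{\alpha-\beta}/\delta$. Bob discards the second coordinate of his output, which cannot increase the error.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:extconv}}
Let $K$ be a positive integer, let $Z$ be uniform on $(0,1]$ and independent of $(X,Y,M)$, and set
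\[
E:=\lceil K\,Z\,p(M|X)\rceil\in[K].
\]
This is an extension of $M$. The probability $p(m,e|x)$ is the length of $(0,p(m|x)]\cap(\frac{e-1}K,\frac eK]$, which is at most $1/K$. Hence $\Ds{0}(p_{XME}\|p_X\times p_U)\le\log|\cM|$.

Given a weight $w$ with $\df(w)\le\eps$, let $\cA:=\{(y,m,e):e\le\lceil Kw(y,m)\rceil\}$. Then
\[
\Pr\{(Y,M,E)\notin\cA\}\le\Pr\{Z\,p(M|X)>w(Y,M)\}=\df(w)\le\eps,
\]
while $(p_Y\times p_U)(\cA)\le(K\mass(w)+|\cM|)/(K|\cM|)$. Therefore
\begin{equation}\label{eq:ext}
\Ds{0}(p_{XME}\|p_X\times p_U)-\Dh{\eps}(p_{YME}\|p_Y\times p_U)\le\log\Bigl(\mass(w)+\frac{|\cM|}{K}\Bigr).
\end{equation}
Choose $K\ge\delta|\cM|/(1-\delta)$. Lemma~\ref{lem:conv} supplies such a weight with mass $2^R\ge1$, and the right side is then at most $R+\log\frac1\delta$.
\end{proofof}

\section{Optimality of the protocol}\label{sec:opt}

Theorem 10 of~\cite{AJW} compares the following four quantities.

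\begin{itemize}
\item $\Opt^\eps$ is the least number of bits sent by a protocol with error at most $\eps$.
\item $\Opt_1^\eps$ is the infimum of $\mathrm{D}_\infty(p_{XSV}\|p_X\times p_S\times p_U)$ over such protocols, in the notation of Lemma~\ref{lem:conv}.
\item $\BR^\eps:=\inf_q\Is{\eps}(q)$.
\item $\Ext^{\eta,\eps}$ is the infimum of $\Ds{\eta}(p_{XME}\|p_X\times p_U)-\Dh{\eps}(p_{YME}\|p_Y\times p_U)$ over extensions $E$, with $U$ uniform on $\cM\times\cE$.
\end{itemize}

\begin{theorem}\label{thm:all}
Let $M-X-Y$ and $\eps,\delta\in(0,1)$. Each of the following holds whenever the superscripts in it are less than $1$.
\begin{enumerate}
\item $\Opt^\eps\ge\Opt_1^\eps$.
\item $\Opt_1^\eps\ge\BR^{\eps/(1-\delta)}-\log\frac1\delta$.
\item $\BR^\eps+\log\frac1\delta\ge\Opt^{\eps+2\delta}$.
\item $\Ext^{\delta,\eps}+\log\frac1\delta\ge\Opt^{\eps+3\delta}$.
\item $\BR^\eps\ge\Ext^{0,\eps}$.
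\item $\Ext^{0,\eps}+\log\frac1\delta\ge\Is{\eps+\delta}(p_{M|Y})\ge\BR^{\eps+\delta}$.
\end{enumerate}
\end{theorem}

Items 1 and 2 are as in~\cite{AJW}, and items 3 and 4 are stronger than theirs. Item 5 is what their Theorem 11 gives; their Theorem 10 prints it with a strict sign. Item 6 replaces their chain of inequalities asserting $\Ext^{0,\eps}\ge\Is{\eps}(p_{M|Y})\ge\BR^\eps$. We show below that both printed versions fail.

\begin{proof}
Item 1 holds because $\mathrm{D}_\infty(p_{XSV}\|p_X\times p_S\times p_U)\le\log|\cV|$. Item 2 is Equation~\eqref{eq:conv1} with $r$ equal to this divergence.

For items 3 and 4 we only need to round. Suppose that $\df(w)\le\gamma$ and $\gamma+2\delta<1$. Then $\mass(w)\ge1-\gamma>2\delta$, so $R:=\lfloor\log(\mass(w)/\delta)\rfloor$ is a positive integer, and $\mass(w)/2^R\le2\delta$. By Lemma~\ref{lem:ach},
\[
\Opt^{\gamma+2\delta}\le\log\mass(w)+\log\tfrac1\delta .
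\]
Apply this to the weight $2^{\Is{\eps}(q)}q$, and to the weight~\eqref{eq:testweight} for the message $(M,E)$ with $T=U$ and $\eta=\delta$. Then take infima.

For item 5, put $w=2^{\Is{\eps}(q)}q$ in Equation~\eqref{eq:ext} and let $K\to\infty$.

For item 6, fix an extension, take the weight~\eqref{eq:testweight} with $T=U$ and $\eta=0$, and sum it over $e$. Since $(\sum_ea_e)_+\le\sum_e(a_e)_+$, the result is a weight for $M$ with mass $2^{\alpha-\beta}$ and deficit at most $\eps$. Equation~\eqref{eq:conv2} gives the first inequality, and the second is immediate from the definition of $\BR$.
\end{proof}

\noindent{\bf Counterexample to Equation~\eqref{eq:printed} and to the printed item 6.}
Fix $\delta\in(0,1)$ and $k\ge2$. Let $\theta:=2^{-k}\delta$ and $0<\eps<(1-\delta)\theta$. Let $Y$ be constant, and let $M=X$ be a bit with $\Pr\{X=1\}=\theta$. Alice achieves error $0$ by sending $X$, so $R=1$ suffices. However, the ratio $p(M|X)/p_M(M)$ equals $1/\theta$ with probability $\theta>\eps/(1-\delta)$. Hence
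\[
\Is{\eps}(p_{M|Y})\ge\Is{\eps/(1-\delta)}(p_{M|Y})\ge k+\log\tfrac1\delta ,
\]
and Equation~\eqref{eq:printed} would give $1\ge k$. Moreover, the weight $w\equiv1$ has mass $2$ and deficit $0$, so Equation~\eqref{eq:ext} gives $\Ext^{0,\eps}\le1<\Is{\eps}(p_{M|Y})$. The argument for item 6 in~\cite{AJW} uses a bound on the total probability of a test set as though it held at each point of the set.

\medskip
\noindent{\bf Equality in item 5.}
Let $Y$ be constant, let $M=X$ be a uniform bit, and let $\eps=\frac12$. A point mass $q$ shows that $\BR^{1/2}\le0$. Here every weight has $\df(w)\ge1-\mass(w)/2$, so the weight constructed in the proof of item 6 has mass at least $1$. Thus $\Ext^{0,1/2}\ge0$, and item 5 holds with equality.

\end{document}
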